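# How Much Can Hybrid Imitation Learning Save? Tight Bounds on the Cost of a Cold Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid imitation learning combines offline demonstrations with state-wise queries to the expert. Li and Zhang gave an MDP on which their hybrid algorithm is cheaper than Behavior Cloning and a DAgger variant by a factor of about the horizon $H$. We determine how large this advantage can be against *all* offline and interactive algorithms. (1) We construct a policy class that is learnable in every environment from $O(1)$ demonstrations and $O(d)$ queries, while either source alone requires $\Omega(dH)$ labels. (2) We give a black-box reduction that removes the demonstrations from any hybrid learner, for any policy class. It replaces $n$ demonstrations and $m$ queries by $O(mH+nH\log^2H)$ queries, and loses a constant factor in accuracy. (3) When a query costs $C$ offline labels and the recovery cost is $\mu$, the largest advantage over all policy classes is $\Theta(H+\mu C)$ for small target error. With $A$ actions, equal prices and polynomially many rollouts, it is $\Theta(H/\lceil\log_A H\rceil)$.

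## 1 Introduction

In imitation learning (IL), an expert can supply supervision in two forms. A *demonstration* is an episode played by the expert. A *query* asks for the expert's action at one state, typically a state from an episode that the learner has just played [4]. Demonstrations reach states that an untrained learner cannot, but all $H$ of their labels must be paid for. Queries can be aimed, but a learner that starts cold may not know where to aim them.

Li and Zhang [1] formalized learning from both sources. They exhibit an $S$-state MDP on which their hybrid algorithm Warm-Stagger uses $\tilde O(S)$ labels, while Behavior Cloning and their interactive algorithm Stagger each need $\Omega(HS)$ [1, Section 4.2]. This compares three particular algorithms. An interactive learner that queries each state once also solves their example with $S$ labels, so at comparable prices the example does not show that both sources are needed. Nor does it limit how large the saving could be. We ask:

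> *For a given policy class, by what factor can a hybrid learner be cheaper than the best offline learner and the best interactive learner?*

We answer this question for deterministic realizable experts. Our contributions are as follows.

1. **A separation from all algorithms (Theorem 1).** For an explicit class, a hybrid learner needs $O(H+d)$ labels in every environment, and every learner using one source needs $\Omega(dH)$. The hard environments have recovery cost only $O(1/H)$. Warm-Stagger itself solves them with a single demonstration.

2. **A matching reduction (Theorem 2).** Without demonstrations, each query of a hybrid learner can be replaced by $O(H)$ queries, and each entire demonstration by $O(H\log^2H)$ queries. The reduction assumes nothing about the size or structure of the class.

3. **The largest possible advantage (Theorem 3 and Corollary 4).** The two results determine the advantage up to constant factors. For constant $C$, the factor $H$ of [1] can be attained against all algorithms and cannot be increased. With two actions and polynomially many rollouts, the answer drops to $H/\log H$.

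## 2 Preliminaries

**Basic notation.** We write $[n]=\{1,\dots,n\}$ and $v_{1:j}=(v_1,\dots,v_j)$. Asymptotic notation hides universal constants unless stated otherwise.

**Policy classes and instances.** Fix a countable feature set $\mathcal X$, a countable action set $\mathcal A$ of size $A\le\infty$, and a class $\mathcal B\subseteq\mathcal A^{\mathcal X}$. An *instance* consists of an expert $f\in\mathcal B$ and an MDP of horizon $H$. Its states are pairs $s=(x,z)$, where $x\in\mathcal X$ and the *tag* $z$ is a finite string that includes the step index. The learner sees the whole state. The expert plays $\pi^E(x,z)=f(x)$, and any other action is called *wrong*.

Rewards are nonnegative and every return lies in $[0,1]$. For returns in $[0,R]$, divide $\mu$ and $\epsilon$ below by $R$. Let $J(\pi)$ be the expected return of $\pi$, and let $V^E_h,Q^E_h$ be the expert's value functions. An instance is *$\mu$-recoverable* if $V_h^E(s)-Q_h^E(s,a)\le\mu$ for all actions $a$ and all states $s$ at step $h$. We take $\mu\in[1/H,1]$; the case $\mu=1$ is no restriction.

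Policies may be randomized and history-dependent. For every such policy, telescoping gives the performance difference identity [6]:
$$J(\pi^E)-J(\pi)=\mathbb E^\pi\sum_{h=1}^H\big(V_h^E(s_h)-Q_h^E(s_h,a_h)\big).\tag{1}$$

**Learning protocol.** The learner knows $\mathcal B$ but not the instance. It first receives $n$ independent expert trajectories. It may then roll out policies, observing states but not rewards. Between rollouts, as in [1], it may query $f(x)$ at any $x\in\mathcal X$. It finally outputs a policy $\hat\pi$, and its *error* is $J(\pi^E)-\mathbb E J(\hat\pi)$.

A learner has *budget* $(n,m,T)$ if, on each instance under consideration, it makes at most $m$ queries and $T<\infty$ rollouts in expectation. It is *offline* if $m=0$, *interactive* if $n=0$, and *pure* in either case. It is *$\epsilon$-accurate* if its error is at most $\epsilon$ on every $\mu$-recoverable instance of $\mathcal B$.

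**Annotation cost.** Following [1], the cost is $Hn+Cm$, where $C\ge1$. Let $\mathrm{cost}_{\rm hyb}(\epsilon)$, $\mathrm{cost}_{\rm off}(\epsilon)$ and $\mathrm{cost}_{\rm int}(\epsilon)$ be the infimal costs of $\epsilon$-accurate general, offline and interactive learners.

Rollouts are free, but the bound $T$ cannot depend on the unknown instance. Without this condition there is no cold start. A learner could extend an expert trajectory by one step per query, replaying its actions until the same states recur. The same simulation is immediate if queries are allowed during an episode. In either variant, the hybrid advantage is at most $C$.

## 3 Hybrid Learning Can Beat Every Pure Learner

### 3.1 The Policy Class

Fix a prime $q$ and integers $d,N\ge1$, and let $\mathcal A=\mathbb F_q$. A policy in $\mathcal B_{q,d,N}$ is specified by vectors $\theta_1,\dots,\theta_H,w\in\mathbb F_q^d$ and an index $i^*\in[N]$. There are three kinds of features.

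- **Chain features** $(v,u)$, where $v\in(\mathbb F_q^d)^j$ for some $0\le j<H$, and $u\in\mathbb F_q^d$. The label is $1+\langle\theta_{j+1},u\rangle$ if $v=\theta_{1:j}$, and $0$ otherwise.
- **Linear features** $(*,u)$, where $u\in\mathbb F_q^d$. The label is $\langle w,u\rangle$.
- **Needle features** $i\in[N]$. The label is $\mathbb 1[i=i^*]$. These are needed only for the term $\mu C$ in Theorem 3.

### 3.2 The Separation

**Theorem 1.** *Let $\lambda\ge1$ be an integer, let $H\ge4\lambda$, let $d\ge4\lambda$ be even, and let $p\in(0,1]$.*

*(a) For every $n$, a learner with budget $(n,2d,0)$ has error at most $2/(n+1)$ on every instance of $\mathcal B_{q,d,N}$.*

*Moreover, this class has a family $\mathcal F$ of $(2\lambda/H)$-recoverable instances with the following properties.*

*(b) Every offline learner with $n\le d/(2p)$ has error at least $p/16$ on some member of $\mathcal F$.*

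*(c) Every interactive learner with $m\le dH/(128\lambda)$ and $32H(T+1)\le q^\lambda$ has error at least $1/8$ on some member of $\mathcal F$.*

*(d) Warm-Stagger with one demonstration and $m$ queries has error at most $3d/(2m)$ on every member of $\mathcal F$.*

Take $\lambda=p=1$, $d=\Theta(H)$ and $q$ large. At small constant error, hybrid learning then needs $O(H)$ labels and pure learning needs $\Omega(H^2)$. Part (a) shows that the saving does not rely on a favorable environment. Since $q$ affects none of the label counts, a union over primes defeats every finite rollout budget (Appendix C).

**The MDP construction.** The first half of an episode is a sequence of locks. At level $j$, the state displays $\theta_{1:j}$, and opening the lock requires evaluating $\theta_{j+1}$ on $\lambda$ fresh random vectors. A failed attempt is followed by another attempt at the same level, so mistakes are cheap. Even so, an interactive learner must buy $\Omega(d)$ labels at each level before it can see the next. One demonstration displays all the levels.

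The second half of the episode repeats a single linear feature. A demonstration therefore gives only one equation in $w$, which is as much as one query gives. The proof is in Appendix A.

## 4 Removing Demonstrations from a Hybrid Learner

We now show that the loss in Theorem 1(c) is the worst possible.

### 4.1 Relay: Algorithm and Analysis

Suppose we are given an $\epsilon$-accurate learner with budget $(n,m,T)$. Extend every episode beyond step $H$ by virtual steps that display one fixed feature $x_0$.

A *routine* starts from a history, takes some actions, and stops. A *source* $\nu$ is a distribution over histories to which the learner can bring a live episode without querying. We write $\nu U$ for the law of the history at which routine $U$ stops when started from $\nu$.

By running the given learner on simulated instances, we obtain two primitives (Appendix B.1). With $\gamma=\sqrt\epsilon$:

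- $\mathrm{Base}(\nu)$ returns a routine that takes exactly $\lambda$ actions, all correct except with probability $4\gamma$.
- $\mathrm{Fit}(D,t)$ returns a classifier with expected error at most $32\epsilon/t$ on a feature distribution $D$.

Let $\ell_j=\lambda2^j$. Let $r$ be the least integer with $\ell_r>H\min(1,\mu/\gamma)$, and set
$$K=\lceil 2H/\ell_r\rceil,\qquad t_j=\min(\mu H,\gamma r\ell_j)\ \ (1\le j<r),\qquad t_r=\mu H.$$

> **Algorithm 1: Relay**
>
> $\mathrm{Build}(j,\nu)$:
> 1. If $j=0$, return $\mathrm{Base}(\nu)$.
> 2. Let $U'=\mathrm{Build}(j-1,\nu)$ and $U''=\mathrm{Build}(j-1,\nu U')$. Let $W$ run $U'$ and then $U''$.
> 3. Define $D$ as follows: run $W$ from $\nu$, list the features at which it acts, pad the list with $x_0$ to length $\ell_j$, and return a uniform entry.
> 4. Let $g=\mathrm{Fit}(D,t_j)$. Return the routine that follows $W$, but stops just before the first action that differs from the prediction of $g$.
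>
> $\mathrm{Pass}(\nu)$: for $i=1,\dots,K$, let $U_i=\mathrm{Build}(r,\nu U_1\cdots U_{i-1})$. Return their concatenation. A pass *stalls* if it takes fewer than $H$ actions.
>
> Main procedure:
> 1. Query $f(x_0)$. Let $P_1=\mathrm{Pass}(\nu_1)$, where $\nu_1$ is the initial state distribution.
> 2. Define $\nu_2$ by rejection sampling: run $P_1$, and keep the history with probability $1$ if it stalled and $\gamma$ otherwise. Let $P_2=\mathrm{Pass}(\nu_2)$.
> 3. Output the policy that runs $P_1$, then runs $P_2$ if $P_1$ stalled, and then acts arbitrarily.

**Theorem 2.** *Let $\epsilon\le1/16$ and $n\ge1$. Suppose that $\mathcal B$ has an $\epsilon$-accurate learner with budget $(n,m,T)$. For every integer $1\le\lambda\le\mu H$, Relay is a $\kappa\epsilon$-accurate interactive learner, where $\kappa$ is a universal constant. In expectation it makes*
$$O\!\left(\frac{mH}{\lambda}+nH\Big(\mu+\sqrt\epsilon\,\big(A^{\lambda-1}+\log^2(2H)\big)\Big)\right)$$
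*queries and $O\big(H^2(T+nA^{\lambda-1})/\sqrt\epsilon\big)$ rollouts. For $A=\infty$, take $\lambda=1$ and $A^0=1$.*

Theorem 2 shows that a cold start multiplies the hybrid learner's *queries* by $O(H)$, but its *demonstration labels* by only $O(\log^2H)$. Training one step at a time with Fit, in the manner of forward training [3], would instead cost $O(mH+\mu nH^2)$.

The case $m=0$ is also of interest. For $\epsilon\le\mu^2/\log^4(2H)$, any offline learner that uses $nH$ labels can be replaced by an interactive learner that uses $O(\mu nH)$. So the saving that [1] obtains by comparing upper bounds for finite classes holds for each class separately, against its best offline learner.

The idea of the proof is to turn errors into delays. A short routine is trained only to modest accuracy, so an episode may well contain a routine that proposes a wrong action. A classifier higher in the hierarchy then stops it before the action is taken, and the next routine continues from the same state. Each level loses a small fraction of the planned progress. Planning for $2H$ steps absorbs these losses.

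### 4.2 The Largest Benefit of Hybrid Imitation Learning

With $\kappa$ as in Theorem 2, define
$$\Gamma=\sup_{\mathcal B}\ \frac{\min\{\mathrm{cost}_{\rm off}(\kappa\epsilon),\ \mathrm{cost}_{\rm int}(\kappa\epsilon)\}}{\mathrm{cost}_{\rm hyb}(\epsilon)}.$$
The supremum is over all classes for which the denominator is finite and positive.

**Theorem 3.** *There is a universal $c>0$ such that, for all $H\ge4$, $\mu\in[2/H,1]$, $C\ge1$ and $0<\epsilon\le c/C^2$,*
$$\Gamma=\Theta(H+\mu C).$$

Demonstrations can help because their labels are cheaper and because they avoid the cold start. Theorem 3 says that these benefits add, so no class achieves their product $CH$. With few actions, a learner can sometimes guess its way forward, and the advantage is smaller.

**Corollary 4.** *Let $C=\mu=1$, fix a constant $\epsilon\le c$, let $2\le A<\infty$, and put $\Lambda=\lceil\log_AH\rceil$.*

*(a) For any class with $A$ actions, an $\epsilon$-accurate learner with budget $(n,m,T)$ yields a $\kappa\epsilon$-accurate interactive learner with $O(H/\Lambda)$ times its cost and $O(H^3(T+n))$ rollouts.*

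*(b) Fix $b\ge1$ and let $H$ be large. Some class with $A$ actions has an $\epsilon$-accurate learner with budget $(O(1),O(H),0)$, while every $\kappa\epsilon$-accurate pure learner with $T\le H^b$ has cost $\Omega_b(H^2/\Lambda)$.*

## 5 Related Work

**Interactive and hybrid imitation learning.** Our protocol, cost model and question come from Li and Zhang [1]. For finite classes, Behavior Cloning is minimax optimal when whole trajectories are counted [2]. Annotation after each episode matches its rate for deterministic experts [1] and, in Hellinger distance, for stochastic experts [9]. Interaction is known to help in recoverable tabular problems [7], with noisy experts [8, 9], and under value realizability [10]. Apart from [1], these works compare the two pure protocols with each other. We know of no earlier separation of hybrid IL from all pure learners at equal prices, and no earlier bound on its advantage that holds for every class.

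**Reductions.** Forward training [3] learns one step at a time, and Judah et al. [5] reduce active IL to i.i.d. active learning. Relay also trains from left to right. Its hierarchy of checks is adapted from Schulman's rewinding scheme for noisy communication [12]. An action cannot be undone, so our checks are learned beforehand and applied before acting.

**Lower bound techniques.** Repeating a state to make a trajectory uninformative is standard [2], as are query lower bounds for linear functions and singletons (see, e.g., [15]). Examples that reveal the labels of other examples along a chain appear in Blum's separation of PAC from mistake-bound learning [13]. We also use the leave-one-out argument of [14] and "identical until bad" coupling [16]. Our condition on $T$ has an analogue in active learning, where an unlabeled pool can replace membership queries for halfspaces but its size must depend on the distribution [11].

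## 6 Conclusion

The cold start observed by Li and Zhang is an information-theoretic barrier for some policy classes, even when every mistake is cheap. Over all classes, the largest resulting advantage of hybrid learning is $\Theta(H+\mu C)$.

**Limitations:** The reduction loses a large constant factor in accuracy, which we have not optimized. It requires the hybrid learner to work in all $\mu$-recoverable environments, including those with tags, and it outputs a history-dependent policy. We do not know whether its $\log^2H$ term is necessary. The separating class is artificial, and it would be useful to know whether any commonly used class behaves similarly.

## References

[1] Y. Li and C. Zhang. Interactive and hybrid imitation learning: Provably beating behavior cloning. NeurIPS 2025. arXiv:2412.07057.

[2] D. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS 2024.

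[3] S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. AISTATS 2010.

[4] S. Ross, G. Gordon and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS 2011.

[5] K. Judah, A. Fern, T. Dietterich and P. Tadepalli. Active imitation learning: Formal and practical reductions to i.i.d. learning. JMLR, 2014.

[6] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.

[7] N. Rajaraman et al. On the value of interaction and function approximation in imitation learning. NeurIPS 2021.

[8] V. Sriraman, P. Liu, D. Hsu and A. Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923.

[9] D. Lee, H. Gil and S. Kang. The price of noise in online imitation learning. arXiv:2612.38141.

[10] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila and D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.

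[11] D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001.

[12] L. Schulman. Communication on noisy channels: A coding theorem for computation. FOCS 1992.

[13] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. SIAM J. Comput., 1994.

[14] D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. Inf. Comput., 1994.

[15] D. Angluin. Queries and concept learning. Machine Learning, 1988.

[16] M. Bellare and P. Rogaway. The security of triple encryption and a framework for code-based game-playing proofs. EUROCRYPT 2006.

## A Proof for Theorem 1

Let $L=\lfloor(H-1)/(2\lambda)\rfloor$ and $H'=H-1-\lambda L$. Then $H/(4\lambda)\le L\le H/2$ and $H'\ge\max(L,H/3)$. For each policy in the class, $\mathcal F$ contains the following MDP with that policy as expert.

- **Locks.** The first $\lambda L$ steps form $L$ blocks of length $\lambda$. The level starts at $0$. Each step of a block at level $j$ displays $(\theta_{1:j},u)$ for a fresh uniform $u$. If all actions in the block are correct, the lock *opens*: the level increases by one and the reward is $1/(2L)$. Otherwise the level is unchanged and the reward is $0$. The tag stores the step index and the vectors and actions of the current block.
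- **Marker.** The next step displays $(\theta_{1:j},0)$, where $j$ is the current level, and has reward $0$.
- **Final stage.** A vector $u$ is drawn uniformly with probability $p$, and is set to $0$ otherwise. The last $H'$ steps all display $(*,u)$. Each correct action earns $1/(2H')$.

The expert's return is $1$, and it opens every fresh lock at any level. A single deviation therefore forfeits at most one lock or one final-stage reward. This is at most $1/(2L)\le2\lambda/H$, which proves recoverability.

### A.1 Upper Bound for Hybrid Learning

The learner finds $w$ by querying $(*,e_1),\dots,(*,e_d)$, where the $e_k$ are the standard basis vectors.

Define the *depth* of an expert trajectory as the largest length of $v$ among its chain features $(v,u)$ with nonzero label, or $0$ if there are none. Let $j$ be the largest depth among the demonstrations, with $j=0$ if $n=0$. The demonstrations reveal $\theta_{1:j}$. Querying $(\theta_{1:j},e_k)$ for $k\in[d]$ then reveals $\theta_{j+1}$.

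The learner now knows $f$ on all linear features and on all chain features whose $v$ has length at most $j$. It plays $f$ there, plays $1$ on $i^*$ if $i^*$ appeared in a demonstration, and plays $0$ elsewhere.

This policy can disagree with $f$ on a fresh expert trajectory only if that trajectory is strictly deeper than all $n$ demonstrations, or is the only one of the $n+1$ that contains $i^*$. By exchangeability, each event has probability at most $1/(n+1)$. Couple the learner's episode with the expert's until their first disagreement. Since returns lie in $[0,1]$, part (a) follows. ∎

### A.2 Lower Bound for Offline Learners

Fix $\theta$ and $i^*$, and draw $w$ uniformly. The dynamics do not depend on $w$, so rollouts reveal nothing about it. The demonstrations reveal $\langle w,u\rangle$ for $n$ vectors, of which at most $np\le d/2$ are nonzero in expectation. By Markov's inequality, they span a proper subspace with probability at least $1/2$.

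In that case, the vector $u$ of a test episode lies outside their span with probability at least $p/2$. Its label is then uniform given everything that the learner and its policy observe, so the expected loss in the final stage is at least $1/4$. The average error is at least $\frac12\cdot\frac p2\cdot\frac14=p/16$. This proves (b). ∎

### A.3 Lower Bound for Interactive Learners

Fix $w$ and $i^*$, and draw $\theta$ uniformly. Run the learner, followed by one test episode. Abort if training would exceed $8m$ queries or $8T$ rollouts. By Markov's inequality, this has probability at most $1/4$. Note that $8m\le dL/4$.

We compare this experiment with an *ideal* one that has the same abort rule. The ideal experiment keeps a counter $j$, initially $0$, and treats $\theta_{1:j}$ as public.

1. A query $(\theta_{1:j},u)$ is answered truthfully. After $d/2$ such queries at the current value of $j$, the vector $\theta_{j+1}$ becomes public and $j$ increases by one.
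2. A query $(v,u)$ in which $v$ strictly extends $\theta_{1:j}$ is answered with $0$.
3. All other queries are answered truthfully. Their answers depend only on public or fixed values.
4. Episodes follow the true dynamics, except that locks at level $j$ never open.

The counter does not change during an episode, and always $j\le 8m/(d/2)\le L/2$.

Call a query of type 2 *bad* if $v_{j+1}=\theta_{j+1}$. Call a block at level $j$ *bad* if all its actions are correct. With shared randomness, the two experiments coincide until something bad happens. It therefore suffices to bound the probability of a bad event in the ideal experiment, which we let continue after such events.

In the ideal experiment, only type 1 answers depend on $\theta_{j+1}$. Given the transcript and the public values, $\theta_{j+1}$ is thus uniform on the solutions of fewer than $d/2$ linear equations. So each query is bad with probability at most $q^{-d/2}$.

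Now consider a block at level $j$. Its $\lambda$ vectors are linearly dependent modulo the vectors of these equations with probability at most
$$\sum_{i=0}^{\lambda-1}q^{d/2-1+i-d}\le q^{\lambda-d/2}\le q^{-\lambda}.$$
Otherwise, their labels are uniform on $\mathbb F_q^\lambda$ given the vectors and the learner's actions. So the block is bad with probability at most $2q^{-\lambda}$.

Since $d/4\le q^{d/4}$ and $d\ge4\lambda$, the total probability of a bad event is at most
$$\frac{dL}4q^{-d/2}+2(8T+1)Lq^{-\lambda}\le(16T+3)Lq^{-\lambda}\le8H(T+1)q^{-\lambda}\le\frac14.$$
Hence, with probability at least $1/2$, the real experiment neither aborts nor departs from the ideal one. The test episode then opens at most $L/2$ locks and loses at least $1/4$. This proves (c). ∎

### A.4 Upper Bound for Warm-Stagger

For deterministic policies, Warm-Stagger with exponential weights [1, Algorithm 2] works as follows. In each round, it plays at every step the action of a fresh uniform policy among those consistent with all labels so far. It then queries one uniformly chosen state of the episode. It outputs the policy of a uniformly chosen round.

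The demonstration contains the marker $(\theta_{1:L},0)$ with label $1$. Every consistent policy therefore has the correct $\theta_{1:L}$, and all locks open in every round.

Let $S_t$ be the span of the final-stage vectors labeled before round $t$. Let $b_t$ be the probability that a fresh final-stage vector lies outside $S_t$. The policy of round $t$ has suboptimality at most $b_t/2$. The dimension of $S_t$ increases with conditional probability $b_tH'/H\ge b_t/3$. Thus $\mathbb E\sum_t b_t\le3d$, and averaging over the $m$ rounds proves (d). ∎

## B Proof for Relay

Throughout this appendix, $\mathbb A$ is the given $\epsilon$-accurate learner. Probabilities and expectations include the randomness of training.

### B.1 The Two Primitives

A *$k$-step task* is a reward-free controlled process that displays $k$ states, with features in $\mathcal X$, and receives an action after each.

Its *stretch* is the following instance of horizon $H$. Each state of the task is held for $\lfloor H/k\rfloor$ steps. The most frequent action in those steps, with ties broken by a fixed rule, is called the *vote* and is passed to the task. Any remaining steps repeat the last feature. The tag records the entire past, so the process is Markov. The only reward is $1-\min(1,\mu M)$, paid at the last step, where $M$ counts the wrong actions in the episode.

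**Lemma 5.** *If $k\le\mu H$, the stretch is $\mu$-recoverable, and every policy has suboptimality at least $\frac14\Pr(\text{some vote is wrong})$.*

*Proof.* The expert's return is $1$, and one more wrong action reduces the return by at most $\mu$. A wrong vote requires $M\ge\frac12\lfloor H/k\rfloor\ge H/(4k)\ge1/(4\mu)$. ∎

**Lemma 6.** *Let $k\le\mu H$ and $p\in(0,1]$. For any $k$-step task, one can learn a policy that takes a wrong action with probability at most $4\epsilon/p$. In expectation, this uses at most $m$ queries, $T$ runs of the task and $np$ expert trajectories of the task.*

*Proof.* Dilute the task: with probability $p$ run it, and otherwise display a dummy state with feature $x_0$ throughout. Run $\mathbb A$ on the stretch of the diluted task.

Each rollout requested by $\mathbb A$ needs at most one run of the task. Rewards need not be computed, because $\mathbb A$ never sees them. Each demonstration needs an expert trajectory of the task with probability $p$, and otherwise needs only the known label $f(x_0)$.

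Return the votes of the policy output by $\mathbb A$. If they contain a wrong action on the undiluted task with probability $\beta$, then Lemma 5 gives $p\beta/4\le\epsilon$. ∎

**Lemma 7 (Base).** *From any source $\nu$, one can learn a routine that takes exactly $\lambda$ actions and takes a wrong one with probability at most $4\gamma$. In expectation, this uses at most $m+n\gamma\lambda A^{\lambda-1}$ queries and $T+nA^{\lambda-1}$ draws from $\nu$.*

*Proof.* Apply Lemma 6 with $p=\gamma$ to the task that draws a history from $\nu$ and continues the episode for $\lambda$ steps.

To obtain an expert trajectory of this task, choose the first $\lambda-1$ actions uniformly at random and finish the episode arbitrarily. Then query the $\lambda$ features, and accept if the random actions were all correct. Each expert trajectory is produced and accepted with exactly $A^{-(\lambda-1)}$ times its probability under the expert. So the accepted trajectory has the correct law, and the expected number of attempts is $A^{\lambda-1}$. ∎

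**Lemma 8 (Fit).** *Let $0<t\le\mu H$. Given samples from a distribution $D$ on $\mathcal X$, one can learn a randomized classifier $g$ with $\Pr_{x\sim D}(g(x)\ne f(x))\le32\epsilon/t$. In expectation, this uses at most $2m+4nt$ queries and $2H(T+n+2)$ samples.*

*Proof.* Consider the task that displays $k$ independent samples from $D$. An expert trajectory of this task costs $k$ queries. If $t\le1$, apply Lemma 6 with $k=1$ and $p=t$.

If $t>1$, apply Lemma 6 with $k=\lfloor t\rfloor\ge t/2$ and $p=1$. Run the resulting policy on fresh samples. Let $\eta_i$ be its probability of erring at step $i$, conditional on training and on the first $i-1$ steps. Let $E_i$ be the event that those earlier steps were all correct. Decomposing by the first error gives
$$\sum_{i=1}^k\mathbb E[\mathbb 1_{E_i}\eta_i]\le4\epsilon.$$

Draw $I$ uniformly from $[k]$ and save the policy's internal state after $I-1$ steps. Define $g(x)$ as its next action on $x$, restarting from the saved state with fresh randomness at every evaluation. The error of $g$ is $\eta=\eta_I$, and
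$$\mathbb E\min(1,k\eta)\le\Pr(E_I^c)+k\,\mathbb E[\mathbb 1_{E_I}\eta_I]\le8\epsilon.$$

Test $g$ on $k$ fresh labeled samples. Accept it if it makes no error, and otherwise start over. An attempt is accepted with probability $\mathbb E(1-\eta)^k\ge1-8\epsilon\ge1/2$. Since $\eta(1-\eta)^k\le\min(\eta,1/k)$, the accepted classifier has expected error at most $16\epsilon/k\le32\epsilon/t$.

In expectation, each attempt uses at most $m+nk+k\le m+2nt$ queries and $k(T+n+2)$ samples. The expected number of attempts is at most two, so Wald's identity completes the proof. ∎

In both primitives, every query is made between episodes.

### B.2 Errors Become Delays

Define the *progress* of a run of a routine as its number of actions if all are correct, and as $0$ otherwise. Put $\alpha_0=4\gamma$, and $\alpha_j=32\epsilon\ell_j/t_j$ for $1\le j\le r$.

**Lemma 9.** *For every source $\nu$, the routine $U=\mathrm{Build}(j,\nu)$ takes at most $\ell_j$ actions. When it is started from $\nu$:*

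*(i) it takes a wrong action with probability at most $\alpha_j$, and for $j\ge1$ its expected number of wrong actions is at most $\alpha_j$;*

*(ii) its expected progress is at least $\ell_j(1-\Delta_j)$, where $\Delta_0=\alpha_0$ and $\Delta_j=\Delta_{j-1}+\alpha_{j-1}+\alpha_j$.*

*Proof.* We use induction on $j$. The case $j=0$ is Lemma 7, and the bound on the number of actions is immediate.

Let $j\ge1$. Run $W$ to completion, and evaluate $g$ at every feature where it acts. The run of $U$ can be coupled to be the prefix of this run before the first disagreement between $W$ and $g$.

By Lemma 8 and the definition of $D$, the expected number of incorrect evaluations of $g$ is at most $\ell_j\cdot32\epsilon/t_j=\alpha_j$. Every wrong action of $U$ agrees with an incorrect evaluation. This proves (i).

Let $G',G'',G$ be the progress of $U',U'',U$ in this coupling. Let $F$ be the event that $U'$ takes a wrong action or some evaluation of $g$ is incorrect. Then $\Pr(F)\le\alpha_{j-1}+\alpha_j$.

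Outside $F$, the routine $U$ executes exactly the longest correct prefix of the run of $W$. If $U''$ is correct throughout, then $G=G'+G''$. Otherwise $G''=0$ and $G\ge G'$. Therefore, in all cases,
$$G\ge G'+G''-\ell_j\mathbb 1_F.$$
Apply the induction hypothesis to $U'$ with source $\nu$, and to $U''$ with source $\nu U'$, conditionally on the trained $U'$. Each has expected progress at least $\ell_{j-1}(1-\Delta_{j-1})$. Taking expectations proves (ii). ∎

**Lemma 10.** *Started from $\nu$, the routine $\mathrm{Pass}(\nu)$ stalls with probability at most $656\gamma$, and takes at most $128\epsilon/\mu$ wrong actions in expectation.*

*Proof.* Since $\lambda\le\mu H\le H\min(1,\mu/\gamma)$, the parameters satisfy
$$1\le r\le\log_2(2H),\qquad\ell_r\le2H\min(1,\mu/\gamma),\qquad2H\le K\ell_r\le4H.$$
For $j\ge1$ we have $\alpha_j\le32\gamma/r+32\epsilon\ell_j/(\mu H)$. Also $\sum_{j=1}^r\ell_j\le4\mu H/\gamma$. Hence
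$$\Delta_r\le2\sum_{j=0}^r\alpha_j\le2(4+32+128)\gamma=328\gamma.$$

Let $G_i\le\ell_r$ be the progress of $U_i$. A stall implies $\sum_i(\ell_r-G_i)>K\ell_r-H\ge K\ell_r/2$. By Lemma 9(ii) and Markov's inequality, this has probability at most $2\Delta_r\le656\gamma$.

By Lemma 9(i), the expected number of wrong actions is at most $K\alpha_r=32\epsilon K\ell_r/(\mu H)\le128\epsilon/\mu$. ∎

### B.3 Proof of Theorem 2

**Accuracy.** Condition on the trained routine $P_1$, and let $\sigma$ be its stalling probability. The sampler for $\nu_2$ accepts with probability $Z=\sigma+(1-\sigma)\gamma$. Thus $\gamma\le Z\le1$, and Lemma 10 gives $\mathbb EZ\le657\gamma$.

The probability that $P_1$ stalls at any given history $\tau$ is at most $Z\nu_2(\tau)$. Applying Lemma 10 to $P_2$ therefore shows that both passes stall with probability at most $657\cdot656\,\epsilon$. It also shows that the two passes together take at most $256\epsilon/\mu$ wrong actions in expectation.

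Consider the policy that follows $\hat\pi$ but hands control to the expert if both passes stall. By (1) and recoverability, its expected suboptimality is at most $256\epsilon$. Its return differs from that of $\hat\pi$ only when both passes stall, and then by at most $1$. So $\kappa=5\cdot10^5$ suffices.

**Queries.** A pass makes $K\ell_r/\ell_j\le4H/\ell_j$ calls at level $j$. By Lemmas 7 and 8, its expected number of queries is at most
$$\frac{4H}{\lambda}\big(m+n\gamma\lambda A^{\lambda-1}\big)+\sum_{j=1}^r\frac{4H}{\ell_j}(2m+4nt_j).$$
We have $t_j/\ell_j\le\gamma r$ for $j<r$, and $t_r/\ell_r\le\max(\mu,\gamma)$. The total is therefore at most
$$\frac{12mH}\lambda+nH\big(4\gamma A^{\lambda-1}+16\gamma r^2+16\max(\mu,\gamma)\big).$$
There are two passes. The one query at $x_0$ is absorbed because $n\mu H\ge1$.

**Rollouts.** There are $O(H)$ calls to the primitives. In expectation, each uses $O(H(T+nA^{\lambda-1}))$ draws from a source, and each draw takes at most $1/\gamma$ episodes. ∎

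## C Proofs for Theorem 3 and Corollary 4

**Lemma 11.** *Let $k=\lfloor\mu H\rfloor$, and let $N\ge4k$ be a multiple of $k$. Every interactive learner for $\mathcal B_{q,d,N}$ with $m\le N/16$ has error at least $k/(12N)$ on some $\mu$-recoverable instance.*

*Proof.* Partition $[N]$ into groups of size $k$. Use the stretch of the task that displays the members of a uniformly chosen group in order. Fix $\theta$ and $w$, and draw $i^*$ uniformly. The dynamics do not depend on $i^*$.

Consider a reference run, with the same randomness, in which every needle query is answered with $0$. The real run agrees with it until $i^*$ is queried. Let $E$ be the event that the reference run makes more than $N/4$ queries. Given $E$, the real run does so too with probability at least $3/4$. Thus $m\ge\frac{3N}{16}\Pr(E)$, and $\Pr(E)\le1/3$.

Outside $E$, the learner outputs the same policy for at least $3N/4$ values of $i^*$. Once the randomness of this policy is fixed, its votes on the groups define a single function on $[N]$. That function is correct everywhere for at most one value of $i^*$. So for at least $3N/4-1\ge N/2$ values, some group receives a wrong vote. By Lemma 5, the average error is at least $\frac23\cdot\frac12\cdot\frac kN\cdot\frac14$. ∎

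**Proof of Theorem 3.** For the upper bound, take any $\epsilon$-accurate learner with budget $(n,m,T)$. If $n=0$, it is already interactive. Otherwise, apply Theorem 2 with $\lambda=1$. Since $C\sqrt\epsilon\le1$, the resulting cost is
$$O(H)\cdot Cm+O(\mu C+\log^2H)\cdot Hn=O(H+\mu C)\,(Hn+Cm).$$

For the lower bound, let $c=1/(52\kappa)$ and choose
$$d=4\Big\lceil\frac H{C\epsilon}\Big\rceil,\qquad N=\lfloor\mu H\rfloor\Big\lfloor\frac1{13\kappa\epsilon}\Big\rfloor,\qquad p=17\kappa\epsilon,\qquad\lambda=1.$$
Then $Cd=\Theta(H/\epsilon)$ and $d\ge4HC\ge H+\mu C$.

Let $\mathcal B$ be the union of the classes $\mathcal B_{q,d,N}$ over all primes $q$, with disjoint feature sets and with $\mathbb F_q$ identified with $\{0,\dots,q-1\}$. Each policy plays $0$ on the features of other primes. Add one feature whose label is $q$. The proofs of the lower bounds are unaffected by the additional actions and features.

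- **Hybrid.** Query $q$ and apply Theorem 1(a) with $n=\lceil2/\epsilon\rceil$. The cost is $O(H/\epsilon+Cd)=O(H/\epsilon)$.
- **Offline.** Since $p/16>\kappa\epsilon$, Theorem 1(b) forces a cost of at least $Hd/(2p)=\Omega\big((H+\mu C)H/\epsilon\big)$.
- **Interactive.** Given the learner's bound $T$, choose a prime $q\ge32H(T+1)$. Theorem 1(c) forces $m>dH/128$, and Lemma 11 forces $m>N/16=\Omega(\mu H/\epsilon)$. So $Cm=\Omega\big((H+\mu C)H/\epsilon\big)$.

Dividing by the hybrid cost gives $\Gamma=\Omega(H+\mu C)$. ∎

**Proof of Corollary 4.** For (a), assume $n\ge1$ and apply Theorem 2 with $\lambda=\lceil\frac12\log_AH\rceil$. Then $\lambda\ge\Lambda/2$ and $A^{\lambda-1}\le\sqrt H$. Since $\Lambda\le\lceil\log_2H\rceil$, the number of queries is
$$O\big(mH/\Lambda+nH(\sqrt H+\log^2H)\big)=O(H/\Lambda)\,(m+nH).$$
The rollout bound also follows from Theorem 2.

For (b), choose a prime $q\in(A/2,A]$, so that $q^2\ge A$. Use the class $\mathcal B_{q,4H,1}$, with $A-q$ extra actions that no expert plays. Take $p=1$ and
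$$\lambda=\big\lceil\log_q\big(32H(H^b+1)\big)\big\rceil=O_b(\Lambda).$$
For large $H$ we have $H\ge4\lambda$, and $\kappa\epsilon<1/16$ by the choice of $c$. Theorem 1(a) gives the hybrid learner. Theorem 1(b) gives offline cost $\Omega(H^2)$, and Theorem 1(c) gives interactive cost $\Omega(H^2/\lambda)$. ∎
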